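# A Steplength Rule for Sequential Quadratic Programming with Unbounded Hessian Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Global convergence theorems for line-search sequential quadratic programming (SQP), applied to $\min_x f(x)$ subject to $g(x)\le 0$, ordinarily confine the eigenvalues of the Hessian approximations to a fixed positive interval. We give a steplength rule under which they may range over $[\mu_k,M_k]$ at iteration $k$. Here $0<\mu_k\le1\le M_k$, the bound $M_k$ is nondecreasing, $\sum\mu_k/M_k=\infty$, and $M_k=o((\mu_0+\dots+\mu_k)^2)$. We assume locally Lipschitz gradients and iterates that stay in a compact set on which the linearized constraints are strictly feasible. The limit points are then feasible, share one objective value, and include a Karush–Kuhn–Tucker (KKT) point. For convex problems they are all global solutions. For bounds of orders $k^{-q}$ and $k^p$ the conditions reduce to $p+q\le1$, and for analytic problems every limit point is a KKT point when $p+q\le2/3$. No rule that chooses steplengths in $[0,1]$ without seeing future matrices can improve the constants $1$ and $2/3$ or the exponent $2$.

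## 1. Introduction

The subject of this paper is the nonlinear program

$$\min_x\ f(x)\qquad\text{subject to: }\ g(x)\le0, \tag{1.1}$$

with $f:\Re^n\to\Re$ and $g:\Re^n\to\Re^m$. At an iterate $x^k$, the SQP method takes a symmetric positive definite matrix $B^k$ and computes the solution $\delta^k$ of

$$\min_\delta\ \nabla f(x^k)^{\mathsf T}\delta+\tfrac12\delta^{\mathsf T}B^k\delta\qquad\text{subject to: }\ g(x^k)+\nabla g(x^k)^{\mathsf T}\delta\le0. \tag{1.2}$$

It then sets

$$x^{k+1}=x^k+\alpha_k\delta^k,\qquad 0\le\alpha_k\le1. \tag{1.3}$$

We ask how badly the matrices may behave if global convergence is to be secured by the choice of $\alpha_k$ alone.

Boggs, Tolle and Kearsley [BogTK93] choose $\alpha_k$ with a smooth merit function and a bound on the constraint violation. Their Theorem 3.1 asserts that the limit points are local solutions. It assumes that local solutions are strong (they satisfy linear independence, strict complementarity and second order sufficiency), that a rank condition holds, that the iterates lie in a compact set, and that the $B^k$ are uniformly positive definite. The argument also uses an upper bound on the matrices and a sufficiently small penalty parameter. In the nonconvex case the conclusion must be read as a statement about KKT points, since an iteration started at any KKT point never moves.

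Uniform bounds on the matrices also appear in Han's analysis of the $l_1$ merit function [Han77], and they remain standard in later work. This includes the detailed analysis in [BogKT99], Solodov's theorem without boundedness assumptions on the iterates [Sol09], and the complexity theory of [FacKLS21]. Quasi-Newton updates do not in general guarantee such bounds. They have been avoided for particular updates, such as reduced Hessian BFGS for equality constraints [ByrN91], [LiuL07].

More is known without constraints. Suppose $\mu_kI\preceq B^k\preceq M_kI$ with $\mu_k\le1\le M_k$. The classical line search argument [Zou70] then needs only $\sum\mu_k/M_k=\infty$. For trust regions, Powell [Pow84] needs only $\sum1/M_k=\infty$ with $M_k$ nondecreasing, and Diouane, Habiboullah and Orban [DioHO24] give corresponding complexity bounds. Yuan [Yua85] extends Powell's results to a fixed composite function, which covers an exact penalty function with a fixed parameter. His subproblem, however, penalizes the linearized constraints, whereas (1.2) imposes them.

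Imposing them creates a new difficulty. At a point with constraint violation $v$, a matrix of norm $M$ can turn the step uphill, and removing the violation may raise $f$ by about $Mv^2$. A violation accepted now can therefore become expensive later.

Our rule controls this cost without changing (1.2) or (1.3). It needs no penalty parameter, restoration phase or eigenvalue estimate. We assume that the gradients are locally Lipschitz and that the iterates lie in a compact set where the linearized constraints are strictly feasible. The results are the following.

1. Let $M_k$ be nondecreasing, with $\sum\mu_k/M_k=\infty$ and $M_k=o((\mu_0+\dots+\mu_k)^2)$. Then the limit points are feasible, share one objective value, and include a KKT point. We also bound the best KKT residual after $k$ steps (Theorem 3.1).
2. Let the bounds have orders $k^{-q}$ and $k^p$. Every limit point is a KKT point if $p=q=0$, or if $p+q\le2/3$ and the problem is analytic. The iterates converge if $p+q<1$, the data are $C^2$, and the KKT points are nondegenerate (Theorem 3.2).
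3. No steplength rule can dispense with the divergence condition, raise the exponent $2$, or raise the constant $2/3$ (Theorem 4.1). In particular, Powell's condition is insufficient for SQP with a single convex quadratic constraint.

The case $p=q=0$ gives the conclusion of [BogTK93], read as above, without strong solutions or linear independence. To our knowledge, the results for general unbounded matrices and nonlinear constraints are new. They require a change of line search: the usual $l_1$ rule can fail when $\|B^k\|=O(k)$ (Proposition 6).

Several ingredients are borrowed. A shrinking bound on the violation appears in [BogTK93]. Its combination with two kinds of steps comes from funnel methods [GouT10], [KieLV24]. Summable line search tolerances are used in [LiF00], and the Łojasiewicz inequality is applied to descent methods in [AbsMA05] and to SQP in [BolP16]. What we add is an update that ties the allowed violation to the predicted decrease, the summation argument of Proposition 4, and the resulting thresholds.

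In §2 we define the rule and study a single step. In §3 we state the algorithm and prove the convergence theorems. The negative results are in §4.

## 2. A Steplength Rule for the Inequality Constrained Problem

Write $|\cdot|$ for the Euclidean norm, and let $g_+=\max\{g,0\}$ and $g_-=\max\{-g,0\}$ componentwise. The constraint violation is
$$v(x)=\max\{0,g_1(x),\dots,g_m(x)\}.$$
We make two assumptions about the problem.

**H1:** The gradients of $f$ and the $g_i$ are locally Lipschitz on $\Re^n$.

**H2:** The iterates lie in a compact set $X$, and for every $x\in X$ some $u$ satisfies $g(x)+\nabla g(x)^{\mathsf T}u<0$.

At a feasible point, the last condition is the Mangasarian–Fromovitz constraint qualification. At any point, it holds if (1.2) has a solution with linearly independent active constraint gradients.

Throughout this section **H1** and **H2** hold. We examine one step from $x\in X$, with $\mu I\preceq B\preceq MI$ and $0<\mu\le1\le M$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $f$, $g$, $X$ and the parameters $\sigma,\eta_0$ introduced below.

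Let $\delta$ solve (1.2) at $x$, and let $\lambda$ be any multiplier, so that

$$\nabla f+\nabla g\,\lambda=-B\delta,\qquad\lambda\ge0,\qquad\lambda^{\mathsf T}(g+\nabla g^{\mathsf T}\delta)=0. \tag{2.1}$$

Define
$$D=\delta^{\mathsf T}B\delta,\qquad Q=D+\lambda^{\mathsf T}g_-,\qquad P=\lambda^{\mathsf T}g_+,$$
and the KKT residual
$$r=|\nabla f+\nabla g\,\lambda|^2+\lambda^{\mathsf T}g_-+v.$$
From (2.1) and $|B\delta|^2\le MD$ we obtain

$$\nabla f^{\mathsf T}\delta=P-Q,\qquad\mu|\delta|^2\le D,\qquad r\le M(Q+v). \tag{2.2}$$

We call the step an *objective step* if $v+P\le Q/8$, and a *feasibility step* otherwise. Every step from a feasible point is an objective step.

**Proposition 1.**

(i) *$|\lambda|\le C(1+r)$. Consequently, a limit of points of $X$ whose residuals tend to zero is a KKT point.*

(ii) *$\nabla f^{\mathsf T}\delta+\frac34D\le-cQ+C(1+Mv)v$. For an objective step, the left side is at most $-Q/8$.*

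(iii) *For a feasibility step, $Mv\ge c\min\{1,r\}$.*

**Proof:** By **H2** and compactness, there is an $s>0$ such that each $x\in X$ admits a vector $u$ with $|u|\le C$ and $g_i+\nabla g_i^{\mathsf T}u\le-s$ for all $i$. Multiplying by $\lambda_i$ and summing gives

$$s\sum_i\lambda_i+P\le\lambda^{\mathsf T}g_-+C(1+|\nabla f+\nabla g\,\lambda|). \tag{2.3}$$

This proves the bound in (i). The consequence follows by taking a convergent subsequence of multipliers.

Since $P\le v\sum_i\lambda_i$, we have $(s+v)P\le v(s\sum_i\lambda_i+P)$. Thus (2.3) yields

$$P\le\frac v{s+v}\lambda^{\mathsf T}g_-+Cv(1+\sqrt{MD})\le\frac v{s+v}\lambda^{\mathsf T}g_-+\frac D{16}+C(1+Mv)v. \tag{2.4}$$

Now $\nabla f^{\mathsf T}\delta+\frac34D=P-\frac14D-\lambda^{\mathsf T}g_-$. As $v$ is bounded on $X$, (2.4) gives the first part of (ii). The same expression is at most $P-Q/4$, which gives the second.

Assertion (iii) is immediate if $v\ge s/15$. Otherwise (2.4) gives $P\le Q/16+C(1+Mv)v$. Together with $Q/8<v+P$, this implies $Q\le C(1+Mv)v$. By (2.2), $r\le C(1+Mv)Mv$, and (iii) follows. □

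We can now state the rule. Fix $\sigma>0$ and $\eta_0>0$. Suppose we are given a bound $\eta$ and a tolerance $\xi>0$ with $\max\{v,\xi\}\le\eta\le\eta_0$. Define the target violation
$$\tau(\alpha)=\begin{cases}\min\{\eta,Q\}&\text{for an objective step},\\(1-\alpha/2)\,v&\text{for a feasibility step}.\end{cases}$$
The steplength is the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ for which

$$\begin{aligned}v(x+\alpha\delta)&\le\max\{\tau(\alpha),\xi\},\\ f(x+\alpha\delta)&\le f(x)+\alpha\left(\nabla f^{\mathsf T}\delta+\tfrac34D\right)-\sigma\alpha^2|\delta|^2+\xi.\end{aligned} \tag{2.5}$$

For this $\alpha$ we write $\tau=\tau(\alpha)$, $x^+=x+\alpha\delta$ and $\eta^+=\max\{\tau,\xi\}$. The definitions imply

$$\max\{v(x^+),\xi\}\le\eta^+\le\eta,\qquad v\le2\tau\le2\eta^+. \tag{2.6}$$

**Proposition 2.** *The steplength exists and satisfies $\alpha(Q+v)\ge c\mu\tau$. If $|\delta|^2\le c\,\xi$, then $\alpha=1$.*

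**Proof:** Choose $L$ so that the first order Taylor remainders of $f$ and the $g_i$ at points of $X$ are at most $L|d|^2$ for displacements $|d|\le1$. Put
$$t=\tau(1),\qquad c_0=\min\left\{\frac1{\eta_0},\frac3{4(L+\sigma)}\right\}.$$
For both kinds of steps, $t\le\min\{\eta_0,Q+v\}$ and $(1-\alpha)v+\alpha t\le\tau(\alpha)\le2t$.

Suppose that a trial value $\alpha\in(0,1]$ satisfies

$$\alpha\le c_0\mu,\qquad\alpha D\le c_0\mu t. \tag{2.7}$$

Then $\alpha^2|\delta|^2\le\alpha^2D/\mu\le c_0\alpha\min\{t,D\}\le1$. The constraints of (1.2) give
$$v(x+\alpha\delta)\le(1-\alpha)v+L\alpha^2|\delta|^2\le\tau(\alpha).$$
Also $(L+\sigma)\alpha^2|\delta|^2\le\frac34\alpha D$. Hence (2.5) holds.

The case $t=0$ occurs only when $D=0$, so (2.7) holds for all small $\alpha$ and the search terminates. Either the accepted $\alpha$ equals one, or $2\alpha$ violates (2.7). In both cases $\alpha(t+D)\ge c\mu t$. The claimed bound follows from $t+D\le2(Q+v)$ and $\tau\le2t$.

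Finally, if $|\delta|^2\le c_0\xi$, then $|\delta|\le1$ and $(L+\sigma)|\delta|^2\le\xi$, so $\alpha=1$ satisfies (2.5). □

We measure the progress of the step by
$$\Gamma=\mu\eta^++\alpha(Q+v)+|x^+-x|^2.$$
The next proposition shows that, apart from the tolerance, $f$ can increase only when $\eta$ decreases. It also shows that $M\eta$ can become small only where the residual is small.

**Proposition 3.** *Every step satisfies*

$$f(x^+)\le f(x)-c\Gamma+C\left[(1+M\eta^+)(\eta-\eta^+)+(1+M\xi)\xi\right]. \tag{2.8}$$

*For an objective step, the bracket may be replaced by $\xi$. Moreover,*

$$f(x^+)\le f(x)+C(1+M\eta^+)\eta^+, \tag{2.9}$$

$$\eta^+<\eta\quad\Longrightarrow\quad M\eta^+\ge c\min\{1,r\}. \tag{2.10}$$

**Proof:** Proposition 2 and $\eta^+\le\tau+\xi$ give
$$\Gamma\le C\alpha(Q+v)+|x^+-x|^2+\xi.$$
For an objective step, (2.5) and Proposition 1(ii) give
$$f(x^+)\le f(x)-\alpha Q/8-\sigma|x^+-x|^2+\xi.$$
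Since $v\le Q/8$, the stronger form of (2.8) follows.

For any step, the same two facts give

$$f(x^+)\le f(x)-c\alpha(Q+v)-\sigma|x^+-x|^2+C(1+Mv)\alpha v+\xi. \tag{2.11}$$

Consider a feasibility step. If $\tau\ge\xi$, then $\alpha v=2(v-\tau)\le2(\eta-\eta^+)$ and $v\le2\eta^+$. If $\tau<\xi$, then $v\le2\xi$. In either case $(1+Mv)\alpha v$ is at most four times the bracket in (2.8), which proves (2.8). Inequality (2.9) follows from (2.11) and (2.6).

Now let $\eta^+<\eta$. For an objective step this forces $\tau=Q$, and so $M\eta^+\ge MQ\ge\frac89r$ by (2.2). For a feasibility step, use $\eta^+\ge v/2$ and Proposition 1(iii). □

## 3. Global Convergence of the Algorithm

We apply the rule with tolerances that decrease faster than any power of $k$, but more slowly than any geometric sequence. Subscripts indicate the iteration, and $f_k=f(x^k)$.

**Algorithm**

1. Choose $x^0$, $\sigma>0$, and $\eta_0>0$ with $\eta_0\ge v(x^0)$. Set $k=0$.
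2. Given $B^k$, solve (1.2) for $\delta^k$ and a multiplier $\lambda^k$.
3. Compute $D_k$, $Q_k$ and $P_k$, and classify the step.
4. Determine $\alpha_k$ from (2.5), with $\eta=\eta_k$ and $\xi=\xi_k=\eta_0\exp(-\sqrt k)$.
5. Set $x^{k+1}=x^k+\alpha_k\delta^k$ and $\eta_{k+1}=\max\{\tau_k,\xi_k\}$.
6. Increase $k$ by one and return to Step 2.

By (2.6), the requirements of §2 are met at every iteration. If some $x^k$ is a KKT point, the iterates are constant from then on. Our assumption on the matrices is the following.

**H3:** $\mu_kI\preceq B^k\preceq M_kI$, where $0<\mu_k\le1\le M_k$, the sequence $M_k$ is nondecreasing, and

$$\sum_k\frac{\mu_k}{M_k}=\infty,\qquad M_k=o(T_k^2)\quad\text{with}\quad T_k=1+\sum_{j<k}\mu_j. \tag{3.1}$$

The Algorithm does not use $\mu_k$ or $M_k$. From here on, constants may also depend on these two sequences.

The term $M_k\eta_{k+1}(\eta_k-\eta_{k+1})$ in (2.8) does not telescope. The following proposition shows that it is nevertheless summable.

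**Proposition 4.** *Let $\mu_k$ and $M_k$ be as in **H3**, and let $A\ge1$. Suppose that $\eta_k\in(0,A]$ is nonincreasing, that $F_k\in[0,A]$, and that, with $\Delta_k=\eta_k-\eta_{k+1}$,*

$$\mu_k\eta_{k+1}\le F_k-F_{k+1}+AM_k\eta_{k+1}\Delta_k\qquad\text{for all }k. \tag{3.2}$$

*Then $\sum_kM_k\eta_{k+1}\Delta_k$ is bounded by a constant depending only on $A$, $\{\mu_k\}$ and $\{M_k\}$.*

**Proof:** Set $\kappa=1/(25A^2)$. By (3.1) we can choose $k_0\ge1$, and then $k_1\ge k_0$, so that
$$M_k\le\kappa T_k^2\quad(k\ge k_0),\qquad\sum_{k<k_1}\frac{\mu_k}{M_k}>k_0+2A^2.$$

We first find an index $a\in[k_0,k_1]$ with $T_a\eta_a\le2A$. Divide (3.2) by $\eta_{k+1}$ and sum over $k<b$. The weights $1/\eta_{k+1}$ are nondecreasing, so summation by parts gives $\sum_{k<b}(F_k-F_{k+1})/\eta_{k+1}\le A/\eta_b$. Therefore

$$T_b-1\le\frac A{\eta_b}+A\sum_{k<b}M_k\Delta_k. \tag{3.3}$$

Suppose no such $a$ exists, and let $S_b=\sum_{k<b}(\mu_k-2AM_k\Delta_k)$. For $k_0\le b\le k_1$ we have $A/\eta_b<T_b/2$, so (3.3) gives $S_b\le1$. For $b<k_0$ we have $S_b\le k_0$. Summation by parts with the nonincreasing weights $1/M_k\le1$ now gives
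$$\sum_{k<k_1}\left(\frac{\mu_k}{M_k}-2A\Delta_k\right)\le k_0.$$
Since $\sum\Delta_k\le A$, this contradicts the choice of $k_1$.

Next, for $b\ge a$, define
$$G_b=T_a\eta_a+\sum_{a\le k<b}\mu_k\eta_{k+1}=T_b\eta_b+\sum_{a\le k<b}T_k\Delta_k.$$
The two expressions agree because $T_{k+1}\eta_{k+1}-T_k\eta_k=\mu_k\eta_{k+1}-T_k\Delta_k$. The first shows that $G_b$ is nondecreasing, with increments at most $A$. The second shows that $T_k\eta_{k+1}\le G_k\le G_b$ for $a\le k<b$. Hence

$$\sum_{a\le k<b}M_k\eta_{k+1}\Delta_k\le\kappa\sum_{a\le k<b}(T_k\eta_{k+1})(T_k\Delta_k)\le\kappa G_b^2. \tag{3.4}$$

Summing (3.2) then yields $G_b\le3A+A\kappa G_b^2$.

We have $G_a\le2A$. If $G_{b-1}\le4A$, then $G_b\le5A$, and so $G_b\le3A+25\kappa A^3=4A$. Thus $G_b\le4A$ for all $b$, and the sums in (3.4) are at most one. The terms with $k<a$ contribute at most $M_{k_1}A^2$. □

**Theorem 3.1.** *Assume **H1**–**H3**, and let $\Omega$ be the set of limit points of the iterates generated by the Algorithm.*

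(i) *For every $k$,*
$$\min\{1,r_0,\dots,r_k\}\le C\Big(\sum_{j\le k}\frac{\mu_j}{M_j}\Big)^{-1},$$
*where $C$ depends only on $f$, $g$, $X$, $\sigma$, $\eta_0$, $\{\mu_j\}$ and $\{M_j\}$.*

(ii) *The set $\Omega$ is connected, consists of feasible points, and contains a KKT point. The objective is constant on $\Omega$.*

(iii) *If $f$ and the $g_i$ are convex, every limit point is a global solution.*

(iv) *If some limit point is a strict local solution, the whole sequence converges to it.*

**Proof:** Since $T_k\le k+1$, the products $M_k\xi_k$ are bounded. Thus (2.8) gives fixed constants $c_1,C_1$ with

$$c_1\Gamma_k\le f_k-f_{k+1}+C_1(\Delta_k+\xi_k+M_k\eta_{k+1}\Delta_k). \tag{3.5}$$

Put
$$F_k=\frac1{c_1}\Big(f_k-\min_Xf+C_1\eta_k+C_1\sum_{j\ge k}\xi_j\Big).$$
As $\Gamma_k\ge\mu_k\eta_{k+1}$, Proposition 4 applies with a suitable $A$. The last term of (3.5) is therefore summable, and

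$$\sum_k\Gamma_k\le C. \tag{3.6}$$

Apply (2.10) at the most recent decrease of $\eta$, if there has been one. Since $M_j$ is nondecreasing, we obtain
$$M_j\eta_{j+1}\ge c\min\{1,r_0,\dots,r_j\}\qquad\text{for all }j.$$
Multiplying by $\mu_j/M_j$, summing over $j\le k$, and using (3.6) proves (i).

We have $\sum\mu_k=\infty$ and $\sum\mu_k\eta_{k+1}<\infty$, so the nonincreasing sequence $\eta_k$ tends to zero. Hence $\Omega$ consists of feasible points. By (3.5), the bounded sequence $f_k$ has summable increases, so it converges to some $f_\infty$. By (3.6), $|x^{k+1}-x^k|\to0$, and the limit set of a bounded sequence with this property is connected.

By (i), either some $r_k$ vanishes, in which case the iterates stay at a KKT point, or a subsequence of residuals tends to zero. In the latter case Proposition 1(i) supplies a KKT point in $\Omega$. This proves (ii).

In a convex problem that KKT point is a global solution, and (iii) follows from (ii). A strict local solution in $\Omega$ is isolated in $\Omega$ by (ii), so connectedness gives (iv). □

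To make every limit point a KKT point in the nonconvex case, we must exclude long excursions along a level set. We do this for power bounds

$$\mu_k=\mu_0(k+1)^{-q},\qquad M_k=M_0(k+1)^p,\qquad p,q\ge0. \tag{3.7}$$

These satisfy (3.1) exactly when $p+q\le1$. Indeed, that is the condition for divergence, and it implies $T_k\to\infty$ and $M_k=O(T_k)$.

Call a KKT point *nondegenerate* if the active gradients are linearly independent, strict complementarity holds, and the Hessian of the Lagrangian, reduced to the null space of the active gradients, is nonsingular. Strong solutions are nondegenerate.

**Theorem 3.2.** *Assume **H1**–**H3** with the bounds (3.7).*

(i) *If $p=q=0$, every limit point is a KKT point.*

(ii) *If $p+q\le2/3$ and $f$, $g$ are real analytic, every limit point is a KKT point.*

(iii) *If $p+q<1$, the functions $f$, $g$ are $C^2$, and all KKT points in $X$ are nondegenerate, the whole sequence converges to a KKT point.*

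**Proof:** Write $\gamma=p+q$; in all three cases $\gamma<1$. Constants in this proof may depend on the sequence of iterates. We first show that every limit point is a KKT point if

$$\sum_k(k+1)^{\gamma/2}\,\Gamma_k<\infty. \tag{3.8}$$

Suppose $\bar x\in\Omega$ is not a KKT point. By Proposition 1(i), there are a ball $U$ about $\bar x$ and an $\epsilon>0$ such that $r_k\ge\epsilon$ whenever $x^k\in U$. For these $k$, (2.2) gives $Q_k+v_k\ge\epsilon/M_k$. Hence
$$|x^{k+1}-x^k|\le\alpha_k\sqrt{\frac{Q_k+v_k}{\mu_k}}\le\Gamma_k\sqrt{\frac{M_k}{\epsilon\mu_k}}.$$
By (3.8), the steps that start in $U$ have finite total length. Since $\bar x$ is a limit point, the iterates eventually remain in $U$ and converge to $\bar x$. This contradicts Theorem 3.1(ii). In view of (3.6), part (i) is proved.

For the other parts we estimate the tails $E_k=\sum_{j\ge k}\Gamma_j>0$. By (3.6) and monotonicity, $(T_k-1)\eta_k\le C$. Since $\gamma<1$, it follows that $M_k\eta_k\to0$. Summing (3.5) therefore gives

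$$c_1E_k\le f_k-f_\infty+C\eta_k+C\sum_{j\ge k}\xi_j. \tag{3.9}$$

The set $J=\{j:\eta_{j+1}<\eta_j\}$ is infinite, because $0<\eta_k\to0$. By (2.10), $r_j\le CM_j\eta_{j+1}\to0$ for large $j\in J$. Introduce the Lagrangian of the squared slack formulation and the corresponding points,
$$\Phi(x,w,\lambda)=f(x)+\sum_i\lambda_i\big(g_i(x)+w_i^2\big),\qquad\zeta^j=\Big(x^j,\sqrt{g_-(x^j)},\lambda^j\Big),$$
where the square root is componentwise. For $j\in J$ the points $\zeta^j$ are bounded, by Proposition 1(i). Also $\Phi(\zeta^j)=f_j+P_j\ge f_j$, and
$$|\nabla\Phi(\zeta^j)|^2=|B^j\delta^j|^2+4\sum_i(\lambda_i^j)^2g_-(x^j)_i+|g_+(x^j)|^2\le Cr_j.$$
The limit points of $\{\zeta^j\}_{j\in J}$ thus form a compact set $Z$ of critical points of $\Phi$. They correspond to KKT pairs, and $\Phi=f_\infty$ on $Z$. We claim that, near $Z$,

$$|\Phi-f_\infty|\le C|\nabla\Phi|^{2\beta}. \tag{3.10}$$

In case (ii) this holds for some $\beta\in(\frac12,1)$, and in case (iii) for every such $\beta$.

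For (ii) we use the Łojasiewicz inequality [Loj63]: if $\Phi$ is real analytic near $\zeta$, there is a $\theta\in(0,1)$ with $|\Phi-\Phi(\zeta)|^\theta\le C|\nabla\Phi|$ near $\zeta$. A finite cover of $Z$ gives (3.10).

For (iii), a null vector $(\dot x,\dot w,\dot\lambda)$ of $\nabla^2\Phi$ at a point of $Z$ satisfies
$$\nabla^2_{xx}\Phi\,\dot x+\nabla g\,\dot\lambda=0,\qquad\lambda_i\dot w_i+w_i\dot\lambda_i=0,\qquad\nabla g_i^{\mathsf T}\dot x+2w_i\dot w_i=0.$$
Inactive indices have $\dot\lambda_i=0$. Active indices have $\dot w_i=0$ and $\nabla g_i^{\mathsf T}\dot x=0$. Nondegeneracy then gives $\dot x=0$, $\dot\lambda=0$ and $\dot w=0$. So $\nabla^2\Phi$ is nonsingular on $Z$, and Taylor's theorem gives $|\Phi-f_\infty|\le C|\nabla\Phi|^2$ nearby. This proves the claim.

By (3.10), $f_j-f_\infty\le C(M_j\eta_{j+1})^\beta$ for large $j\in J$. Given a large $k$, let $j$ be the largest element of $J$ below $k$, so that $\eta_{j+1}=\eta_k$. Then $f_{j+1}-f_j\le C\eta_k$ by (2.9), and $\sum_{i>j}\xi_i\le C\xi_j^\beta\le C\eta_k^\beta$. Applying (3.9) at $j+1$ gives
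$$E_k\le E_{j+1}\le C(M_k\eta_k)^\beta.$$
Consequently
$$E_{k-1}-E_k\ge\mu_{k-1}\eta_k\ge c\,k^{-\gamma}E_k^{1/\beta}.$$

Put $a=1/\beta-1\in(0,1)$. If $E_{k-1}\le2E_k$, the mean value theorem gives $E_k^{-a}-E_{k-1}^{-a}\ge ck^{-\gamma}$. Otherwise this difference is at least $(2^a-1)E_0^{-a}$, and the same bound holds. Summing, we find
$$E_k=O(k^{-\nu}),\qquad\nu=(1-\gamma)/a.$$

In case (ii), $\nu>1-\gamma\ge\gamma/2$. Grouping the terms with $2^i\le k<2^{i+1}$ proves (3.8).

In case (iii), take $\beta$ so close to one that $\nu>1$. By the Cauchy–Schwarz inequality, the steps with $2^i\le k<2^{i+1}$ have total length at most $(2^iE_{2^i})^{1/2}$. These bounds are summable, so the iterates converge. The limit is a KKT point by Theorem 3.1(ii). □

We add four remarks on the use of these theorems.

First, $v(x^k)\le\eta_0$ for all $k$, so the iterates are bounded whenever $\{x:v(x)\le\eta_0\}$ is bounded. If the $g_i$ are convex, the feasible set is bounded, and $g(\hat x)<0$ for some $\hat x$, then all of **H2** holds automatically, with $u=\hat x-x$. This is the setting of [Sol09].

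Second, **H3** can be guaranteed in advance. Let positive definite matrices $W^k$ be generated by the BFGS formula from pairs $(s,y)$, skipping the update unless $s^{\mathsf T}y>0$ and $|y|^2\le\Lambda s^{\mathsf T}y$ for a fixed $\Lambda$. Each update raises the trace by at most $\Lambda$. Hence $B^k=W^k+I/\log(k+3)$ satisfies **H3**, with no resetting and with a shift that tends to zero.

Third, under (3.7) with $p+q<1$, Theorem 3.1(i) gives an iterate with $r_k\le\epsilon^2$ within $O(\epsilon^{-2/(1-p-q)})$ iterations. For $q=0$ this is the order obtained without constraints in [DioHO24].

Fourth, if $|\delta^k|$ tends to zero at least geometrically, Proposition 2 shows that $\alpha_k=1$ for all large $k$.

## 4. Negative Results

In this section a *steplength rule* is any procedure that selects $\alpha_k\in[0,1]$ from the problem, the history of the iteration, and $B^0,\dots,B^k$. It may know the solution and need not decrease any function. We construct each matrix from the preceding history, using the following device to prescribe the step.

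**Proposition 5.** *If $\delta\ne0$ and $|\delta|^2\le3\,\delta^{\mathsf T}b$, there is a symmetric matrix $B\succeq I/6$ with $B\delta=b$ and $\|B\|\le\frac16+2|b|^2/\delta^{\mathsf T}b$.*

**Proof:** Let $w=b-\delta/6$. Then $\delta^{\mathsf T}w\ge\frac12\delta^{\mathsf T}b$ and $|w|\le|b|$. Take $B=I/6+ww^{\mathsf T}/\delta^{\mathsf T}w$. □

Our main example, in the variables $x=(y,z)\in\Re^2\times\Re$, is

$$\min\ z\qquad\text{subject to: }\ \tfrac12|y|^2-z\le0. \tag{4.1}$$

The problem is convex and its constraint gradient never vanishes. Its only KKT point is the origin, which is a strong solution.

We work at points with $1\le|y|\le4$ and $0\le g\le2$, where $v=g$. For $d\in\Re^2$ and $\lambda\ge0$, put
$$\delta=(d,\ v+y^{\mathsf T}d),\qquad b=-\nabla f-\lambda\nabla g=(-\lambda y,\ \lambda-1).$$
The linearized constraint is active at $\delta$. Thus, for a positive definite $B$ with $B\delta=b$, the step $\delta$ solves (1.2) with multiplier $\lambda$. Direct calculation gives

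$$\delta^{\mathsf T}b=(\lambda-1)v-y^{\mathsf T}d,\qquad y^+=y+\alpha d,\qquad v^+=(1-\alpha)v+\tfrac12\alpha^2|d|^2. \tag{4.2}$$

We use two kinds of moves. Both have $|d|^2\le4$, so both preserve $0\le g\le2$.

A *lateral move* has parameters $0<\epsilon\le\frac18$ and $\lambda\ge2$. It uses $d=-\epsilon y+\sqrt{\epsilon-\epsilon^2}\,y^\perp$, where $y^\perp$ is $y$ rotated through a right angle. Here $|d|^2=-y^{\mathsf T}d=\epsilon|y|^2\le2$, and so $|\delta|^2\le3(v+\epsilon|y|^2)\le3\delta^{\mathsf T}b$. Proposition 5 realizes this move with

$$\|B\|\le35\lambda^2/\epsilon,\qquad0\le|y|^2-|y^+|^2\le2\alpha\epsilon|y|^2,\qquad v^+\ge\tfrac12\alpha^2\epsilon. \tag{4.3}$$

An *outward move* is available when $|y|<2$ and $v>0$. It uses $d=y$ and $\lambda=1+24/v$. Then $\delta^{\mathsf T}b\ge20$ and $|\delta|^2\le40$, so Proposition 5 realizes it with $\|B\|\le C/v^2$. We have $|y^+|=(1+\alpha)|y|<4$. With $\hat v=\min\{v,\frac12\}$, (4.2) gives $\hat v^+\ge(1-\alpha+\alpha^2)\hat v$. Therefore

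$$\hat v^+|y^+|\ge(1+\alpha^3)\,\hat v|y|\ge\hat v|y|. \tag{4.4}$$

Part (i) of the next theorem is the classical worst case for the angle between $x$ and $B^{-1}x$, included for completeness.

**Theorem 4.1.** *For every steplength rule, the following hold with suitable starting points.*

(i) *Let $0<\mu_k\le1\le M_k$ and $\sum\mu_k/M_k<\infty$. For the unconstrained minimization of $|x|^2/4$ on $\Re^2$, there are matrices with $\mu_kI\preceq B^k\preceq M_kI$ for which the iterates stay bounded away from the solution.*

(ii) *Let $\chi_k\to\infty$. For (4.1), there are matrices $B^k\succeq I/6$ for which the iterates are bounded and have no KKT limit point, although $M_k=\max\{1,\|B^0\|,\dots,\|B^k\|\}$ satisfies*
$$\sum_k1/M_k=\infty,\qquad M_k=O(\chi_kk^2).$$

(iii) *Let $p>2/3$. For an unconstrained polynomial problem on $\Re^2$ depending only on $p$, there are matrices $B^k\succeq I/6$ with $\|B^k\|=O(k^p)$ for which the iterates are bounded and have a nonstationary limit point.*

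**Proof of (i):** Start at $x^0\ne0$. Give $B^k$ the eigenvalues $\mu_k$ and $M_k$, in an orthonormal basis in which $x^k$ is proportional to $(\sqrt{\mu_k},\sqrt{M_k})$. The step multiplies the second coordinate by $1-\alpha_k/(2M_k)>0$, so no iterate is zero. The sine of the angle between $x^k$ and $\delta^k$ is $(M_k-\mu_k)/(M_k+\mu_k)$. Hence $|x^{k+1}|\ge(1-2\mu_k/M_k)|x^k|$. From a sufficiently large index on, the product of these factors is positive. □

**Proof of (ii):** Replacing $\chi_k$ by $\max\{4,\inf_{j\ge k}\chi_j\}$, we may assume that it is nondecreasing and at least $4$. Put $V_k=\chi_k^{-1/2}(k+1)^{-1}\le\frac12$.

Choose integers $n_i\ge2$ with $n_{i+1}>n_i^2$ and $\sum_i\chi_{n_i-1}^{-1/4}<\infty$. Let $a_k=n_i^{-2}$ on each block $n_i\le k+1\le n_i^2$, and let $a_k=(k+1)^{-2}$ elsewhere. Then $a_k$ is nonincreasing, tends to zero, and is at least $(k+1)^{-2}$. Over the $i$th block, the sum of $a_k$ is at least $\frac12$, and the sum of $\sqrt{a_kV_k}$ is at most $2\chi_{n_i-1}^{-1/4}$. Thus
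$$\sum_ka_k=\infty,\qquad S:=\sum_k\min\{a_k,\sqrt{a_kV_k}\}<\infty.$$
Fix $\theta>0$ so small that $32(\theta+\sqrt{2\theta}\,S)\le2$.

Start with $|y^0|=2$ and $g(x^0)=0$, and maintain a number $N$, initially $1$. The moves are chosen as follows.

1. If no outward phase is in progress, $|y^k|^2\le3$ and $v_k\ge V_k$, set $N=V_k^{-2}$ and begin an outward phase.
2. During an outward phase, make outward moves. The phase ends at the first iterate with $|y|\ge2$.
3. At all other iterations, make a lateral move with $\lambda=2$ and parameter $\epsilon_k$.

Here $\epsilon_k=\theta\min\{a_k,1/N\}$ is defined for every $k$ with the current $N$. It is nonincreasing.

We show by induction that $|y^k|\ge1$. Only lateral moves decrease $|y|$, and each run of them starts with $|y|^2\ge4$. Consider a move $k$ of such a run with $|y^{k+1}|^2\le3$. If another lateral move follows it, then $v_{k+1}<V_{k+1}\le V_k$. By (4.3), $\alpha_k^2\epsilon_k\le2V_k$, and so
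$$\alpha_k\epsilon_k\le\sqrt{2\theta}\,\min\{a_k,\sqrt{a_kV_k}\}.$$
The most recent move of the run has $\alpha_k\epsilon_k\le\theta$ in any case. Each move lowers $|y|^2$ by at most $32\alpha_k\epsilon_k$. Hence, throughout the run,
$$|y|^2\ge3-32(\theta+\sqrt{2\theta}\,S)\ge1.$$
All the moves are therefore defined, and the iterates are bounded and stay away from the origin.

It remains to bound the matrices. During an outward phase begun at index $l$, (4.4) gives $v\ge V_l/2$, so $\|B^k\|\le CN$. Together with (4.3) and the monotonicity of $\epsilon_k$, this gives
$$M_k\le C/\epsilon_k\le C\chi_k(k+1)^2.$$
If finitely many outward phases begin, then $\epsilon_k=\theta a_k$ for large $k$, so $\sum\epsilon_k=\infty$. Otherwise there are infinitely many lateral runs, each lowering $|y|^2$ by at least one, and (4.3) again gives $\sum\epsilon_k=\infty$. In both cases $\sum1/M_k=\infty$. □

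**Proof of (iii):** We may assume $p<1$. Choose a positive integer $N$ such that $a=(2N-1)/(2N+1)$ satisfies $(1-p)/a<p/2$, and let $f(x)=x_1|x|^{2N}$. Then

$$|x|^{2N}\le\partial_1f\le|\nabla f|\le(2N+1)|x|^{2N},\qquad\partial_2f=2Nx_1x_2|x|^{2N-2}. \tag{4.5}$$

The origin is the only stationary point. Starting at $(1,0)$, we keep the iterates in the bounded set $R=\{0<f\le1,\ |x_2|\le2\}$, on which $0<x_1\le1$.

With $\epsilon=\epsilon_k=(k+k_0)^{-p}$, we prescribe
$$\delta=-\epsilon\nabla f\pm\kappa\sqrt\epsilon\,(-\partial_2f,\ \partial_1f).$$
For $\kappa\le1\le k_0$, Proposition 5 with $b=-\nabla f$ realizes this step with $\|B^k\|\le\frac16+2/\epsilon_k$. Take $\kappa>0$ small and then $k_0$ large. By Taylor's theorem and (4.5), for $x\in R$ and $\alpha\in[0,1]$,

$$|\delta|\le|x|/8,\qquad\pm\delta_2\ge c\sqrt\epsilon\,|\nabla f|\ge\epsilon|\nabla f|,\qquad0\le f-f^+\le2\alpha\epsilon|\nabla f|^2. \tag{4.6}$$

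Thus the sign determines the direction in which $x_2$ moves. Moreover, for a fixed constant $C_2$,

$$f-f^+\le C_2\sqrt\epsilon\,|x_2^+-x_2|. \tag{4.7}$$

We need two facts about the cone $K=\{|x_2|\le x_1\}$. A step whose segment meets the axis $x_2=0$ ends in $K$. Indeed, then $|x_2|,|x_2^+|\le|x|/8$, and so $x_1^+\ge\frac34|x|$. A step toward the axis that does not reach it does not decrease $x_1-|x_2|$. Indeed, (4.5) gives $\delta_1\ge-\epsilon|\nabla f|$, while $|\delta_2|\ge\epsilon|\nabla f|$.

We alternate between waiting and making trips. While waiting, we choose the sign toward the axis, or either sign on the axis, so the iterates stay in $K$. On $K$, (4.5) gives $|\nabla f|^2\le Cf^{1+a}$, with $C$ depending only on $N$. For large $k_0$ it follows that
$$f^+\ge f(1-C\epsilon f^a)\ge f/2,\qquad(f^+)^{-a}\le f^{-a}+2C\epsilon.$$
An unending wait would therefore have $f_k\ge ck^{-(1-p)/a}$ for large $k$. By the choice of $a$, every wait reaches an index with $f_k\ge12C_2\sqrt{\epsilon_k}$.

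At that index we begin a trip: we increase $x_2$ until $x_2\ge1$, and then decrease it until $x_2\le0$. The total variation of $x_2$ on a trip is at most $6$. By (4.7), $f$ retains at least half its value at the start of the trip, so the iterates remain in $R$. A completed trip ends in $K$, and we wait again.

If some trip never ends, $f_k$ is bounded away from zero and the origin is not a limit point. Otherwise $x_2\ge1$ infinitely often. Either way there is a nonstationary limit point. □

Finally, we show that the standard $l_1$ line search fails within the range covered by Theorem 3.1.

**Proposition 6.** *Let $0<\rho<1$. For (4.1), suppose that $\pi_k\ge\max_{j\le k}\lambda^j$, and that $\alpha_k$ is the largest $\alpha\in\{1,\frac12,\dots\}$ that decreases $f+\pi_kv$ by at least $\rho\alpha(\pi_kv_k-\nabla f^{\mathsf T}\delta^k)$. Then there are a starting point and matrices $B^k\succeq I/6$ with $\|B^k\|=O(k)$ for which the iterates are bounded and have no KKT limit point.*

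**Proof:** Start with $|y^0|=2$ and $g(x^0)=0$. For $i=i_0,i_0+1,\dots$, stage $i$ consists of one lateral move with $(\epsilon,\lambda)=(\frac18,2^i)$, followed by $4^i$ lateral moves with $(\epsilon,\lambda)=(4^{-i},2)$. By (4.3), $\|B^k\|=O(k)$. We show by induction that $|y|\ge1$ if $i_0$ is large. The constants below depend only on $\rho$.

Put $h=\frac12\epsilon|y|^2\le2\epsilon$, so that a move lowers $|y|^2$ by at most $4\alpha h$. By (4.2), the acceptance test is
$$\pi\alpha h\le(1-\rho)\big(2h+(\pi-1)v\big).$$
In stage $i$ we have $\pi\ge2^i$. Hence
$$\alpha h\le(1-\rho)v+2^{1-i}h,\qquad v^+\le(1-\rho\alpha)v+2^{1-i}\alpha h,\qquad\alpha\ge\min\Big\{1,\frac{(1-\rho)v}{4h}\Big\}.$$

Let $v_*=8^{1-i}/\rho$. In the last $4^i$ moves of the stage, $2^{1-i}h\le\rho v_*/2$, so the inequality $v\le v_*$ persists once it holds. While $v>v_*$, we have $v^+\le(1-\rho\alpha/2)v$ and $\alpha\ge c2^{-i}$. Since $v\le2$, the steplengths of the moves with $v>v_*$ sum to at most $Ci$. There are thus at most $Ci2^i<4^i$ such moves, and the stage ends with $v\le v_*$.

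These moves contribute at most $Ci4^{-i}$ to $\sum\alpha h$. The moves after them contribute at most $4^i\cdot2v_*\le C2^{-i}$. The first move of the stage starts with $v\le C8^{-i}$, so it also contributes at most $C2^{-i}$. The total decrease of $|y|^2$ is therefore at most $C2^{-i_0}$, which is less than $3$ for large $i_0$. □

Three points delimit these results.

1. The second condition in (3.1) is due to the nonlinearity of the constraints. If $g$ is affine and $x^0$ is feasible, every step is an objective step. Proposition 3 then gives (3.6) directly, and Theorem 3.1 holds without that condition.
2. For constant $\mu_k$ and $\sum1/M_k=\infty$, Theorem 3.1 covers $M_k=o(k^2)$, while Theorem 4.1(ii) rules out every bound $O(\chi_kk^2)$ with $\chi_k\to\infty$. We have not decided whether some rule succeeds under the borderline bound $O(k^2)$.
3. Inconsistent subproblems are excluded by **H2**. We prove no superlinear rate and report no numerical tests.

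In summary, under **H1** and **H2** the uniform matrix bounds of line-search SQP can be replaced by the growth conditions (3.1). For power bounds, some steplength rule guarantees a KKT limit point if and only if $p+q\le1$.
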